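# FedMFR—Federated Mean-Field Rounding: Sampling Any Log-Concave Distribution in Õ(d) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated algorithm, FedMFR, is presented for sampling an arbitrary log-concave distribution on $\mathbb R^d$. It needs no smoothness, strong convexity, warm start, or prior rounding. In each round, the server sends polynomially many points and the clients answer local oracle queries. We prove that $\tilde O(d)$ rounds suffice to sample within total variation distance $\epsilon$, and to estimate the normalizing constant or the volume of a convex body. The best earlier bound we know of is $\tilde O(d^{5/2})$. We also prove that $\Omega(d/\log d)$ rounds are necessary against a worst-case separation oracle. In that model, the round complexity of sampling is therefore $\tilde\Theta(d)$, the same as that of finding one feasible point.

## I. Introduction

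### A. Motivation

Bayesian inference on data held by several clients requires samples from a density proportional to $\exp(-\sum_i f_i)$. In constrained regression, quantile regression, and models with sparsity priors, the $f_i$ are convex but are nonsmooth or take the value $+\infty$. Such posteriors have no finite condition number.

When latency dominates, the relevant cost is the number of exchanges between the server and the clients. This number is also the parallel depth of the sampler. A cutting-plane method finds one point of a convex body in $\tilde O(d)$ rounds. We ask whether a random point can be generated in as few.

### B. Literature Overview

Polynomial-time sampling of convex bodies began with [1] and was extended to log-concave densities; see [2]. The standard walks use $\tilde O(d^2)$ sequential queries even from a warm start in isotropic position [3], [4]. Annealing reaches that position in $\tilde O(\sqrt d)$ phases [2]. Running the chains of each phase simultaneously gives $\tilde O(d^{5/2})$ rounds.

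Much more is known for smooth targets. There are fast parallel samplers [5], depth lower bounds [6], [7], and a subpolynomial query bound for well-conditioned potentials [8]. Federated samplers [9]–[11] likewise assume smoothness and a condition number or log-Sobolev constant. Accelerated mixing of continuous kinetic dynamics was recently proved in [12], [13]. These results do not round an unknown body. Even if each annealing phase took only $d$ rounds, the total would be $d^{3/2}$.

For parallel nonsmooth optimization, lower bounds originate with Nemirovski [14], and Gaussian smoothing underlies the upper bounds of [15], [16]. We use that smoothing and four other existing ideas:

- acceleration for the sum of a monotone operator and a gradient [17];
- the convex analysis of Langevin steps [18];
- the comparison of free energy with relative entropy for mean-field dynamics [19];
- restricted transport inequalities under a Poincaré inequality [20].

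Our geometric inputs are the theorems of Klartag [21] and of Bizeul and Klartag [22].

### C. Paper's Contributions

We give an $\tilde O(d)$-round algorithm for sampling and integration from a cold start (Theorem 1 and Corollary 1). We match it, for sampling with a separation oracle, up to logarithmic factors (Theorem 2).

FedMFR replaces the $\sqrt d$ annealing phases by logarithmically many stages. Suppose the current approximation is at transport distance $p$ from the target. Ignoring logarithms, we build a new approximation with smoothness $d^2/p$ whose dynamics mix in time $p$. The whole trajectory is computed in $\sqrt{(d^2/p)\cdot p}=d$ rounds. In the coordinates given by the new covariance, the distance to the target is halved. The main new ingredient is a penalty on the second-moment matrix of the particles, which confines only the long directions.

The lower bound comes from the difficulty of locating the body, and its oracle chooses normals that depend on the round. If an interior ball is given, our algorithm needs only membership queries. We do not claim that it is optimal in that setting.

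## II. Problem Statement, Algorithm, and Assumptions

### A. Problem Statement

For a convex body $K\subset\mathbb R^d$ and a known vector $c$, the target is
$$\pi(x)=Z^{-1}e^{-\langle c,x\rangle}\mathbf 1_K(x).$$
Corollary 1 reduces a general federated posterior to this form.

**Definition 1 (Round).** The server submits a batch of points. For each point $x$, it learns whether $x\in K$. If not, it receives an arbitrary unit vector $v$ with $\langle v,y-x\rangle\le0$ for all $y\in K$. Computation between rounds is not counted.

With $R$ and $D$ as in Section II-B and $\epsilon\le1/2$, put
$$N=dDR/\epsilon,\qquad \Lambda=\log N,\qquad q=\Lambda^2,\qquad \lambda=D\Lambda^6 .$$
By decreasing $\epsilon$, we may assume that $N$ exceeds any absolute constant. The letter $C$ denotes absolute constants. "Polynomial" means at most $N^C$, and $X\lesssim Y$ means $X\le\Lambda^CY$. We set $\ell=\Lambda^{C_1}$ for a sufficiently large absolute constant $C_1$.

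We write $B$ for the unit ball, $\xi$ for a standard Gaussian vector, $W_q$ for the Wasserstein distance, and $S(\rho)=\mathbb E_\rho\,xx^\top$. For $z$ in the interior of $K$, the gauge
$$\|u\|_z=\inf\{s>0:z+u/s\in K\}$$
is subadditive and positively homogeneous. It need not be symmetric.

**Definition 2 (Frame).** For $1\le p,M\le N^2$, a $(p,M)$-frame consists of affine coordinates, an interior point $z$, and a law $\nu_0$ such that
$$\operatorname{diam}K\le N^2,\qquad \mathbb E\|\xi\|_z\le M,\qquad S(\nu_0)\preceq I,\qquad W_q(\nu_0,\pi)\le p .$$

**Definition 3 (Population).** Random points $x^1,\dots,x^P$ are $\eta$-close to $\rho$ if they can be coupled with independent $X^j\sim\rho$ so that $\frac1P\sum_j|x^j-X^j|^2\le\eta^2$ with probability at least $1-\eta$.

**FedMFR.** A stage starts from a frame and a bias budget $b$ satisfying
$$\Lambda^{-5}\le b\le\min\{D,\ p/\ell\}. \tag{1}$$
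Set $T=p^2/b$ and $\sigma=b/(\lambda M)$, and define
$$F(x)=\langle c,x\rangle+\lambda(\|x-z\|_z-1)_+,\qquad V(x)=\mathbb EF(x+\sigma\xi).$$
For $S\succeq0$, let $\mathcal Q(S)=\frac1T(I-2S^{-1/2})_+$, where eigenvalues at most $4$ are mapped to $0$. The *model* of the stage is a solution of
$$\nu(x)\propto\exp\!\big(-V(x)-\tfrac12x^\top Qx\big),\qquad Q=\mathcal Q(S(\nu)). \tag{2}$$
Let $t=T\Lambda^2$ and $h=t/J$. The model is approached by the implicit Langevin recursion
$$X_k+h\big[\nabla V(X_k)+\mathcal Q(\mathbb EX_kX_k^\top)X_k\big]=X_{k-1}+\sqrt{2h}\,\xi_k,\quad k=1,\dots,J, \tag{3}$$
with $X_0\sim\nu_0$. To *move* a population means to solve (3) for all $k$ at once, using the empirical second moment in place of the expectation.

> **Algorithm 1: FedMFR**
>
> 1. Construct the frame of Lemma 1. Draw $\lceil3\Lambda\rceil+1$ independent populations of $P$ standard Gaussian points.
> 2. While $p>4\ell$:
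>    - Set $b=p/(4\ell)$ and move every remaining population.
>    - Compute the mean $\hat m$ and covariance $\hat\Sigma$ of one population, and discard that population.
>    - Replace $z$ by $z+(\hat m-z)/\Lambda$. Change coordinates by $x\mapsto(I+\hat\Sigma)^{-1/2}(x-\hat m)$.
>    - Replace $p$ by $p/2$ and $M$ by $(1+4/\Lambda)M+\ell$.
> 3. Set $p=4\ell$ and $b=\Lambda^{-5}$. Move one population and apply the rejection step (4) below.

### B. Assumptions

**Assumption 1 (Size).** The body $K$ lies in $RB$ and contains a unit ball with unknown center.

**Assumption 2 (Tilt).** For a known $D\ge d$, we have $\langle c,x-y\rangle\le D$ for all $x,y\in K$.

The first assumption is standard, and $R$ enters the number of rounds only through logarithms. The second holds with $D=d$ for the uniform distribution.

## III. Convergence Analysis

We state five lemmas and then derive the main theorem. The lemmas are proved in the Appendix. Lemmas 2–5 concern a $(p,M)$-frame and a budget satisfying (1).

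**Lemma 1 (First frame).** In $\lesssim d$ rounds of polynomial size, one can construct a $(d\Lambda^2,\Lambda^3)$-frame with $\nu_0=\mathcal N(0,I)$, with probability at least $1-N^{-3}$.

**Lemma 2 (The model).** Equation (2) has a solution $\nu$, and the following hold.

(a) $F\le V\le F+b$ and $\int e^{-F}\le e^bZ$. The function $V$ is convex, and $\nabla V$ is $L$-Lipschitz with $L=3\lambda^2M^2/b$.

(b) $\mathbb E_\pi x^\top Qx\le8b$, $\ \mathbb E_\nu x^\top Qx\le12b$, and $\mathbb E_\nu\|x-z\|_z\le5/4$.

(c) If $G$ is linear, $\|G\|\le1$, and $\operatorname{Cov}(G\nu)\preceq16I$, then $W_q(G\pi,G\nu)\lesssim1+b$.

**Lemma 3 (Next frame).** Suppose $\hat m$ and $\hat\Sigma\succeq0$ are within $N^{-3}$ of the mean and covariance of $\nu$. Then the updated center and coordinates, together with $\nu$, satisfy the inequalities of Definition 2 with parameters $\ell(1+b)$ and $(1+4/\Lambda)M+\ell$.

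**Lemma 4 (Mixing).** If $h$ is below a fixed inverse polynomial, then every $X_k$ in (3) has a polynomial fourth moment, and
$$W_2^2(\operatorname{law}X_J,\nu)\le N^Ch+e^{-\Lambda^2/10}.$$

**Lemma 5 (Cost of a stage).** Fix a constant $a$, and let $P$ and $J$ be sufficiently large powers of $N$. A population that is $\eta$-close to $\nu_0$ can be turned into one that is $(\eta+N^{-a})$-close to $\nu$. This takes $\lesssim MDp/b$ rounds of polynomially many membership queries.

**Theorem 1 (Sampling).** Under Assumptions 1 and 2, FedMFR returns a point whose law is within total variation distance $\epsilon$ of $\pi$. It uses $D\log^C(dDR/\epsilon)$ rounds, each with at most $(dDR/\epsilon)^C$ queries.

*Proof.* In the loop, $1\le b\le D$ and $\ell(1+b)\le p/2$. Lemma 3 therefore justifies the updates whenever the moment estimates are accurate. There are at most $3\Lambda$ passes, so $M\le e^{12}(\Lambda^3+3\Lambda\ell)\lesssim1$ throughout. Every stage, including the last, has $p/b\lesssim1$. Lemmas 1 and 5 give the stated number of rounds.

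Consider the population used at stage $s$, and condition on those discarded earlier. This fixes the first $s$ frames and leaves the randomness of the population unchanged. The coordinate changes are contractions, so they do not enlarge errors. If the frames are valid, Lemma 5 shows that the population is $sN^{-a}$-close to the model of stage $s$.

By Chebyshev's inequality, its first two moments are then accurate to any prescribed inverse polynomial, with failure probability $N^{-3}$, once $a$ and $P$ are large enough. By induction, all frames are valid with probability $1-O(\Lambda N^{-3})$.

In the last stage, define
$$\chi(x)=\mathbf 1_K(x)\exp\!\big(V(x)-F(x)+\tfrac12x^\top Qx-1\big), \tag{4}$$
and accept a candidate $x$ with probability $\min\{1,\chi(x)\}$. We have $\pi\propto\chi\nu$, and Lemma 2(a) gives $\mathbb E_\nu\chi\ge e^{-1-b}$. Since $b=\Lambda^{-5}$, Lemma 2(b) and fact (B1) of the Appendix give
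$$\pi(\chi>1)\le\pi(x^\top Qx>1)\le e^{-\Lambda^2}.$$
Hence the first accepted point among $\lceil\Lambda^2\rceil$ independent draws from $\nu$ is within $N^{-3}$ of $\pi$ in total variation.

To produce these draws, select distinct random members of the last population, which is $\eta$-close to $\nu$ for $\eta=4\Lambda N^{-a}$. Each is within $\sqrt\eta$ of its ideal partner, except with probability $2\eta$. Add independent noise $\eta^{1/4}\xi$ to each. The perturbed point and its perturbed partner then differ by at most $\eta^{1/4}$ in total variation. The noise changes $\nu$ by at most $N^C\eta^{1/4}$, because $\int|\nabla\nu|=\mathbb E_\nu|\nabla V+Qx|$ is polynomial.

Finally, estimate $V$ by Monte Carlo and $Q$ from the empirical second moment, using the Lipschitz continuity of $\mathcal Q$ noted in Appendix B. For large $a$, all the errors sum to less than $1/N\le\epsilon$. ∎

The cost of a stage is $\sqrt{LT}$ up to logarithms. Early stages have a long horizon and a very smooth potential. Late stages have a short horizon and a stiff potential. The product $LT$ stays near $D^2$.

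**Corollary 1 (Integration and federated posteriors).**

(i) Within the bounds of Theorem 1, $Z$ can be estimated to relative error $\epsilon$ with probability $1-\epsilon$. Taking $c=0$ gives the volume of $K$.

(ii) Let client $i$ hold a closed convex $f_i:\mathbb R^d\to(-\infty,\infty]$. At a point $x$, it returns $f_i(x)$ together with a subgradient, or with a normal separating $x$ from its domain if $x$ is not interior to it. Suppose that $f=\sum_if_i$ has minimum $f^*\in[-R,R]$ and that $\{f\le f^*+d\}$ satisfies Assumption 1. Then the density proportional to $e^{-f}$ can be sampled and integrated to accuracy $\epsilon$ in $d\log^C(dR/\epsilon)$ rounds of polynomial size, for any number of clients.

*Proof.* (i) The proof of Lemma 1 finds a ball $z+rB\subset K$ with $r=1/(2\sqrt d)$. Let $Z_j$ be the integral of $e^{-\langle c,x\rangle}$ over $K_j=K\cap(z+r(1+1/D)^jB)$. The value $Z_0$ is known, and $K_j=K$ after polynomially many steps. Since $K_{j+1}\subset z+(1+1/D)(K_j-z)$, inequality (5) below gives $Z_j/Z_{j+1}\ge e^{-2}$. Polynomially many samples therefore estimate all these ratios accurately. Each sample comes from an independent cold start, so all runs share the same rounds.

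(ii) The replies give a separation oracle for $K_\tau=\{(x,s):f(x)\le s\le\tau\}$. This set is empty if $\tau<f^*$ and contains a unit ball if $\tau\ge f^*+d+2$. By convexity, its radius is polynomial for the values of $\tau$ used here.

Run the cutting-plane step of Lemma 1, with its round budget, simultaneously for all integers $\tau\in[-R,R+d+3]$. The least successful value $\tau_0$ lies in $[f^*,f^*+d+3]$.

The measure $e^{-s}\,dx\,ds$ on the epigraph has $x$-marginal $e^{-f}$. Shrinking the epigraph by half toward its lowest point gives $\mathbb Ee^{(s-f^*)/2}\le2^{d+1}$ under the normalized measure. Truncation at $\tau=\tau_0+2(d+1)+2\log(4/\epsilon)$ thus loses at most an $\epsilon/4$ fraction of the mass. Apply Theorem 1 and part (i) with $D=O(d+\log(1/\epsilon))$. ∎

The lower bound uses hidden random directions, in the spirit of [14].

**Theorem 2 (Lower bound).** Let $k=\lfloor d/(32\log(4dw))\rfloor\ge1$. Consider any randomized algorithm with fewer than $k$ rounds of at most $w$ queries. There are a unit ball $K\subset8(d+1)B$ and a valid oracle for which the output lies in $K$ with probability at most $1/4$.

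*Proof.* Let $v_1,\dots,v_k$ be independent uniform unit vectors, and put $y_j=v_1+\dots+v_j$. Take $K=y_k+\frac18B$, and rescale by $8$ at the end. Treat the output as a query in round $k$. In round $j+1$, the intended reply to $x$ is
$$u=\begin{cases}(x-y_j)/|x-y_j|,&|x-y_j|\ge1/2,\\ -v_{j+1},&|x-y_j|<1/2.\end{cases}$$
The oracle gives this reply if $\langle u,x-y_k\rangle\ge1/4$, in which case it is valid and $x\notin K$. Otherwise it gives any valid reply.

Consider the execution in which every intended reply is given. Its queries in round $j+1$ are independent of $v_{j+1},\dots,v_k$. In the two cases, respectively,
$$\langle u,x-y_k\rangle\ge\tfrac12-\sum_{i>j}\langle u,v_i\rangle,\qquad \langle u,x-y_k\rangle\ge\tfrac12-\sum_{i>j+1}\langle u,v_i\rangle .$$
In each sum, $u$ is independent of the vectors that appear. Since $\mathbb Ee^{s\langle u,v_i\rangle}\le e^{s^2/(2d)}$, the sum exceeds $1/4$ with probability at most $e^{-d/(32k)}\le1/(4dw)$. There are at most $kw\le dw$ queries. So with probability at least $3/4$, the actual execution equals this one and its output misses $K$. ∎

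## IV. Summary and Conclusions

Any log-concave posterior can be sampled and integrated in $\tilde O(d)$ rounds of polynomially many local queries, including the rounds spent on finding and rounding its support. For sampling with a worst-case separation oracle, this is optimal up to logarithmic factors. The batch sizes and logarithmic powers are large, and we report no numerical experiments. Whether a sublinear number of rounds suffices when an interior ball is given remains open.

## References

[1] M. Dyer, A. Frieze, R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, 1991.

[2] L. Lovász, S. Vempala, "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization," *FOCS*, 2006.

[3] H. Jia, A. Laddha, Y. T. Lee, S. Vempala, "Reducing isotropy and volume to KLS," *STOC*, 2021.

[4] Y. Kook, S. Vempala, M. Zhang, "In-and-Out: algorithmic diffusion for sampling convex bodies," *NeurIPS*, 2024.

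[5] N. Anari, S. Chewi, T.-D. Vuong, "Fast parallel sampling under isoperimetry," *COLT*, 2024.

[6] H. Zhou, B. Wang, M. Sugiyama, "The adaptive complexity of parallelized log-concave sampling," arXiv:2408.13045.

[7] E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849.

[8] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, 2026.

[9] L. Sun, A. Salim, P. Richtárik, "Federated learning with a sampling algorithm under isoperimetry," arXiv:2206.00920.

[10] A. Karagulyan, P. Richtárik, "ELF: federated Langevin algorithms with primal, dual and bidirectional compression," arXiv:2303.04622.

[11] J. Liang, L. Wang, G. Lin, Q. Song, "Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo," arXiv:2611.11744.

[12] J. Lu, "A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics," arXiv:2605.01933.

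[13] S. Mitra, V. Srinivasan, X. Wang, A. Wibisono, "Accelerated mixing time of randomized Hamiltonian Monte Carlo," arXiv:2607.12902.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[15] J. Duchi, P. Bartlett, M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[16] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[17] Y. Chen, G. Lan, Y. Ouyang, "Accelerated schemes for a class of variational inequalities," *Math. Program.*, 2017.

[18] A. Durmus, S. Majewski, B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *JMLR*, 2019.

[19] A. Nitanda, D. Wu, T. Suzuki, "Convex analysis of the mean field Langevin dynamics," *AISTATS*, 2022; L. Chizat, "Mean-field Langevin dynamics: exponential convergence and annealing," *TMLR*, 2022.

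[20] P. Cattiaux, A. Guillin, "On quadratic transportation cost inequalities," *J. Math. Pures Appl.*, 2006.

[21] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[22] P. Bizeul, B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors," arXiv preprint, 2025.

[23] S. Bobkov, I. Gentil, M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, 2001.

[24] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, 2014.

[25] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

## Appendix

### A. Background Results

**(B1) Borell's lemma [24].** If $X$ is log-concave and $g$ is a seminorm, then $\Pr(g(X)>s\|g(X)\|_{L^2})\le Ce^{-s/C}$. In particular, $\|g(X)\|_{L^q}\le Cq\|g(X)\|_{L^2}$.

**(B2) Concentration and transport.** A log-concave $\nu$ with covariance at most $16I$ has Poincaré constant at most $C\log(d+1)$ [21]. Two consequences follow [23], [25]. For $s\ge1$, any two sets of $\nu$-measure at least $e^{-s}$ are at distance $\lesssim s$. Also, every $\rho$ has a coupling with $\nu$ for which
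$$\mathbb E\min\{|X-Y|^2,|X-Y|\}\lesssim\mathrm{KL}(\rho\|\nu).$$

**(B3) Gaussian comparison [22].** If $X$ is centered and log-concave with covariance $\Sigma$, then every gauge satisfies $\mathbb E\|\Sigma^{1/2}\xi\|\le C\log^C(d+1)\,\mathbb E\|X\|$.

**(B4) Talagrand and log-Sobolev inequalities [25].** If $\nu$ is $\alpha$-strongly log-concave, then
$$W_2^2(\rho,\nu)\le\tfrac2\alpha\mathrm{KL}(\rho\|\nu)\le\alpha^{-2}\,\mathbb E_\rho|\nabla\log(\rho/\nu)|^2 .$$

**(B5) Heat step [18].** Write $\mathrm{Ent}(\rho)=\int\rho\log\rho$ and $\rho'=\rho*\mathcal N(0,2hI)$. For laws with finite second moments and finite $\mathrm{Ent}(\nu)$,
$$2h[\mathrm{Ent}(\rho')-\mathrm{Ent}(\nu)]\le W_2^2(\rho,\nu)-W_2^2(\rho',\nu).$$

### B. Technical Results

**Evaluating gauges.** Every center we use has inverse-polynomial inner radius and polynomial outer radius. Bisection along rays therefore evaluates a batch of gauges in $\lceil\Lambda^2\rceil$ rounds, with relative error $N^C2^{-\Lambda^2}$. We absorb this error into the Monte Carlo errors.

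**The penalty.** For a square-integrable random vector $X$ with $S=\mathbb EXX^\top$, define
$$\Psi(X)=\tfrac1{2T}\operatorname{tr}\big[(S^{1/2}-2I)_+^2\big],\qquad \mathcal E(X)=\mathbb EV(X)+\Psi(X).$$
Projection in $L^2$ onto the closed convex set $\{Y:\mathbb EYY^\top\preceq4I\}$ clips the singular values at $2$. Thus $2T\Psi$ is the squared distance to this set. It follows that $\Psi$ is convex on $L^2$, with $1/T$-Lipschitz gradient $\mathcal Q(S)X$.

Consequently, (3) is a proximal step for $\mathcal E$. It has a unique solution, is nonexpansive in $L^2$, and its output law depends only on its input law. These statements also hold on the empirical probability space of a population.

The function $s\mapsto(\sqrt s-2)_+^2$ is convex and has the $\frac18$-Lipschitz derivative $(1-2/\sqrt s)_+$. Hence $\Psi$ is also a convex function of $S$, with gradient $\mathcal Q(S)/2$. Since $T\ge1$, the map $\mathcal Q$ is $1$-Lipschitz in Frobenius norm.

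**Lemma 6 (Moving the center).** If $\|y-z\|_z\le2$ and $z'=z+(y-z)/\Lambda$, then for all $u$ and $x$,
$$\|u\|_{z'}\le(1-2/\Lambda)^{-1}\|u\|_z,\qquad \|x-y\|_{z'}\le\Lambda+2\|x-z\|_z .$$

*Proof.* The first bound follows from $\|z'+su-z\|_z\le2/\Lambda+s\|u\|_z$. For the second, take $s=(\Lambda+2\|x-z\|_z)^{-1}$. The vector
$$z'+s(x-y)-z=(1/\Lambda-s)(y-z)+s(x-z)$$
has $z$-gauge at most $2/\Lambda+1/2\le1$. ∎

**Lemma 7 (Optimal couplings are short).** Let $\rho$ and $\nu$ have finite first moments. Suppose that any Borel sets with $\rho(U_1)\ge\delta$ and $\nu(U_2)\ge\delta$ are within distance $r$. Then an optimal coupling for the cost $\omega(|x-y|)$, where $\omega(s)=\min\{s^2,s\}$, satisfies $\Pr(|X-Y|>r)\le2\delta$.

*Proof.* Kantorovich duality [25, Thm. 5.10] gives potentials with $\phi(x)-\psi(y)\le\omega(|x-y|)$ everywhere, and equality almost surely. Choose quantiles $s_1,s_2$ such that
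$$\rho(\phi\ge s_1)\ge\delta\ge\rho(\phi>s_1),\qquad \nu(\psi\le s_2)\ge\delta\ge\nu(\psi<s_2).$$
The hypothesis, applied to $\{\phi\ge s_1\}$ and $\{\psi\le s_2\}$, gives $s_1-s_2\le\omega(r)$. With probability at least $1-2\delta$, we have $\omega(|X-Y|)\le s_1-s_2$. The claim follows because $\omega$ is strictly increasing. ∎

The next lemma is a strongly monotone variant of the scheme in [17].

**Lemma 8 (Accelerated solver).** Let $\mathcal A$ be linear with $\langle\mathcal Ax,x\rangle\ge\alpha\|x\|^2$. Let $\mathcal G$ be convex with $\beta$-Lipschitz gradient, where $\beta\ge2\alpha$. Suppose $\mathcal Ax^*+\nabla\mathcal G(x^*)=g$, and put $\gamma=\sqrt{\alpha/(2\beta)}$. From $j$ evaluations of $\nabla\mathcal G$, each with error at most $\eta$, one can compute $u_j$ with
$$\|u_j-x^*\|^2\le(4\beta/\alpha)e^{-\gamma j}\|x^*\|^2+2\eta^2/\alpha^2 .$$

*Proof.* Start from $u_0=\bar u_0=0$. Let $y_j=(1-\gamma)\bar u_j+\gamma u_j$, and let $e_j$ be the gradient error at $y_j$. Define $u_{j+1}$ by the linear system
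$$\mathcal Au_{j+1}+\nabla\mathcal G(y_j)+e_j+\beta\gamma(u_{j+1}-u_j)=g,$$
and put $\bar u_{j+1}=(1-\gamma)\bar u_j+\gamma u_{j+1}$.

Let $\mathcal B\ge0$ be $\mathcal G$ minus its tangent at $x^*$, and let $r_j=\|u_j-x^*\|$. Smoothness and convexity give
$$\mathcal B(\bar u_{j+1})\le(1-\gamma)\mathcal B(\bar u_j)+\gamma\langle\nabla\mathcal B(y_j),u_{j+1}-x^*\rangle+\tfrac{\beta\gamma^2}2\|u_{j+1}-u_j\|^2 .$$
By the linear system and Young's inequality, the inner product is at most
$$-\tfrac\alpha2r_{j+1}^2+\tfrac{\eta^2}{2\alpha}+\tfrac{\beta\gamma}2\big(r_j^2-r_{j+1}^2-\|u_{j+1}-u_j\|^2\big).$$
We have $\beta\gamma^2=\alpha/2$ and $(1-\gamma)(1+2\gamma)\ge1$. Therefore $\Gamma_j=\mathcal B(\bar u_j)+\frac\alpha4(1+2\gamma)r_j^2$ satisfies
$$\Gamma_{j+1}\le(1-\gamma)\Gamma_j+\gamma\eta^2/(2\alpha).$$
Finally, $\Gamma_0\le\beta\|x^*\|^2$. ∎

### C. Proofs of the Main Lemmas

**Proof of Lemma 1.**

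*Step 1: an interior ball.* Let $x_0+B\subset K$. Maintain a convex set containing $x_0+\frac12B$, initially $RB$. At its centroid $y$, query the $2d$ points $y\pm\frac12e_i$.

If one is rejected with normal $v$, then $\langle v,x-y\rangle\le\frac12$ on $K$. Hence $\langle v,x-y\rangle\le0$ on $x_0+\frac12B$, and we cut by this halfspace. By Grünbaum's theorem [24], at most a $1-1/e$ fraction of the volume remains. So within $O(d\log2R)$ rounds all the queries are accepted. Moving the origin to $y$ gives $\frac1{2\sqrt d}B\subset K\subset2RB$.

*Step 2: a Gaussian fit.* We compute an approximate affine version of the classical $\ell$-position [24], by descending on
$$\Phi(m,A)=d\,\mathbb E\|m+A\xi\|_0-\log|\det A| .$$
Nonnegativity of relative entropy gives $\Phi\ge-\log\int e^{-d\|x\|_0}dx\ge-d\Lambda$. At the starting point $(0,I/(2d))$, we have $\Phi\le2d\Lambda$. Applying the lower bound at $(m/2,A/2)$ shows that $\mathbb E\|m+A\xi\|_0\le8\Lambda$ throughout the descent. Thus $|m|$ and $\|A\|$ are polynomial, and so is the Lipschitz constant of the convex function $U(\xi)=d\|m+A\xi\|_0$.

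One batch of gauge values estimates
$$g=\mathbb E\nabla U=\mathbb E[U\xi],\qquad H=\mathbb E[\nabla U\,\xi^\top]=\mathbb E[U(\xi\xi^\top-I)]$$
to accuracy $1/N$, with any inverse-polynomial failure probability.

For a unit vector $u$, let $\psi(r)=\mathbb E[U\mid\langle\xi,u\rangle=r]$, which is convex. Up to an additive constant, the value of $\Phi$ at $(m+\tau Au,\ A(I+suu^\top))$ is
$$\phi(\tau,s)=\mathbb E\psi(\tau+(1+s)\zeta)-\log(1+s),\qquad\zeta\sim\mathcal N(0,1).$$
Let $\varphi$ be the density of $\zeta$, and put $\kappa=u^\top Hu=\int\varphi\,d\psi'$. The gradient of $\phi$ at the origin is $(\langle g,u\rangle,\kappa-1)$. Moreover,
$$\partial_\tau^2\phi(\tau,0)=\int\varphi(r-\tau)\,d\psi'(r),$$
$$\partial_s^2\phi(0,s)=\int\frac{r^2}{(1+s)^3}\,\varphi\Big(\frac r{1+s}\Big)\,d\psi'(r)+\frac1{(1+s)^2}.$$
For $|\tau|,|s|\le\Lambda^{-2}$, both are at most $C\Lambda^2(1+\kappa)$. Indeed, on $|r|\le\Lambda$ the densities are within a constant factor of $\varphi(r)$. The remaining range contributes at most $1$, since $d\psi'$ has polynomial mass.

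If $|\kappa-1|\ge1/4$, a step $s=\pm\Lambda^{-3}$ therefore lowers $\Phi$ by at least $\Lambda^{-4}$. If $\kappa\le2$ and $|\langle g,u\rangle|\ge\Lambda^{-2}/2$, a step $\tau=\pm\Lambda^{-5}$ lowers it by at least $\Lambda^{-8}$. The estimates either supply such a step or certify that $\|H-I\|\le1/2$ and $|g|\le\Lambda^{-2}$. The latter occurs within $3d\Lambda^9$ steps.

*Step 3: the frame.* Let $Av\in K$ and $u=v/|v|$. Subgradients of a gauge lie in the polar body, so $\langle\nabla U,v\rangle\le d$. Hence $\mathbb E|\langle\nabla U,v\rangle|\le2d+|g||v|$. Splitting at $|\langle\xi,u\rangle|=\Lambda$ gives
$$|v|/2\le\mathbb E\big[\langle\nabla U,v\rangle\langle\xi,u\rangle\big]\le\Lambda(2d+\Lambda^{-2}|v|)+|v|/10 .$$
Thus $K\subset6d\Lambda B$ in the coordinates $A^{-1}x$, and $W_q(\mathcal N(0,I),\pi)\le d\Lambda^2$.

Apply Lemma 6 with $z=0$, $y=m/(8\Lambda)$ and $x=(m+A\xi)/(8\Lambda)$. It gives a center $z'$ with $\mathbb E\|A\xi\|_{z'}\le8\Lambda(\Lambda+2)\le\Lambda^3$. ∎

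**Proof of Lemma 2.**

(a) Jensen's inequality and subadditivity give $F\le V\le F+\lambda\sigma M=F+b$. Conditioning $\xi$ on its component along $u$ gives $\|u\|_z\le\sqrt{2\pi}M|u|\le3M|u|$. The nonlinear part of $F$ is therefore $3\lambda M$-Lipschitz, so $0\preceq\nabla^2V\preceq(3\lambda M/\sigma)I=LI$. The same bound shows that $|c|\le3MD$.

For $s\ge0$, a change of variables and Assumption 2 give
$$\int_{z+(1+s)(K-z)}e^{-\langle c,x\rangle}dx\le(1+s)^de^{sD}Z\le e^{2Ds}Z. \tag{5}$$
Integrating against $\lambda'e^{-\lambda's}ds$, for $\lambda'>2D$, yields
$$\int e^{-\langle c,x\rangle-\lambda'(\|x-z\|_z-1)_+}dx\le\frac{\lambda'}{\lambda'-2D}\,Z. \tag{6}$$
Taking $\lambda'=\lambda$ proves (a).

(b) Let $\mu\propto e^{-V}$. The map $Q\mapsto\mathcal Q(S(\nu))$ defined by (2) is continuous and sends $\{0\preceq Q\preceq I/T\}$ into itself. Brouwer's theorem gives a solution. For any $\rho$ with finite second moment,
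$$\mathrm{KL}(\rho\|\nu)=\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\nu\|\mu)+\tfrac12\operatorname{tr}\big[Q(S(\rho)-S(\nu))\big]. \tag{7}$$
Part (a) gives $\pi\le e^{2b}\mu$. Coupling $\pi$ with $\nu_0$ gives
$$\mathbb E_\pi x^\top Qx\le2\operatorname{tr}Q+2p^2/T=2\operatorname{tr}Q+2b .$$
Since (7) is nonnegative at $\rho=\pi$,
$$\mathrm{KL}(\nu\|\mu)+\tfrac12\mathbb E_\nu x^\top Qx\le3b+\operatorname{tr}Q .$$
The matrix $Q$ acts only on eigendirections of $S(\nu)$ with eigenvalue above $4$, so $\mathbb E_\nu x^\top Qx\ge4\operatorname{tr}Q$. Hence $\operatorname{tr}Q\le3b$ and $\mathrm{KL}(\nu\|\mu)\le3b$, and the two quadratic bounds follow.

The normalizer of $\mu$ is at least $e^{-b}Z$. So (6) with $\lambda'=\lambda/2$ gives $\mathbb E_\mu e^{\frac\lambda2(\|x-z\|_z-1)_+}\le2e^b$. By the variational formula for relative entropy,
$$\mathbb E_\nu(\|x-z\|_z-1)_+\le\tfrac2\lambda(4b+1)\le\tfrac14 .$$

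(c) Let $\Pi$ project onto the eigenvectors of $S(\nu)$ with eigenvalue at least $16$. Then $Q\succeq\Pi/(2T)$, and (b) gives
$$\mathbb E_\pi|\Pi x|^2\le16p^2,\qquad \mathbb E_\nu|\Pi x|^2\le24p^2. \tag{8}$$
In particular, $\mathbb E_\nu|x|^2\le16d+24p^2$. By (B1), both $\pi$ and $\nu$ have polynomial $L^{2q}$ norms.

Part (a) gives $\log(d\pi/d\nu)\le2b+\frac12x^\top Qx$. Put $\delta=e^{-\Lambda^4}$. By (b) and (B1), this bound is $\lesssim b$ outside a set of $\pi$-measure $\delta/2$. Thus $\pi(U)\ge\delta$ implies $\log(1/\nu(U))\lesssim1+b$.

By (B2), Lemma 7 applies to $G\pi$ and $G\nu$ with $r\lesssim1+b$. Hölder's inequality then gives
$$W_q(G\pi,G\nu)\le r+(2\delta)^{1/(2q)}N^C\le r+1. \qquad ∎$$

**Proof of Lemma 3.** Let $m$ and $\Sigma$ be the mean and covariance of $\nu$. We have
$$\Sigma+(m-\hat m)(m-\hat m)^\top\preceq I+\hat\Sigma,$$
so $S(\nu)\preceq I$ in the new coordinates. The diameter of $K$ does not increase. Lemma 2(c), with $G=(I+\hat\Sigma)^{-1/2}$, gives the transport bound.

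By Lemma 2(b), $\|\hat m-z\|_z\le2$. Lemma 6 gives
$$\mathbb E_\nu\|x-m\|_{z'}\le\Lambda+\tfrac52+\|\hat m-m\|_{z'}\le\Lambda+4 .$$
So (B3) yields $\mathbb E\|\Sigma^{1/2}\xi\|_{z'}\le\ell$. The expected gauge of a centered Gaussian is monotone in its covariance and subadditive over independent summands. Therefore
$$\mathbb E\|(I+\hat\Sigma)^{1/2}\xi\|_{z'}\le\frac{1+N^{-3}}{1-2/\Lambda}\,M+\ell\le(1+4/\Lambda)M+\ell . \qquad ∎$$

**Proof of Lemma 4.** The exponents hidden by $\lesssim$ in this proof, and in Lemma 2, do not depend on $C_1$.

*Step 1: the chain stays near $\nu$.* Couple the $(I-\Pi)$-components of $\pi$ and $\nu$ by Lemma 2(c), and bound their $\Pi$-components by (8) and (B1). This gives $W_q(\pi,\nu)\lesssim p$, and hence $W_q(\nu_0,\nu)\lesssim p$.

Start the stationary Langevin diffusion of $\nu$ from such a coupling with $X_0$. Drive it by a Brownian motion whose increments are the noises in (3). Let $Y_k$ be its value at time $kh$. By (2), $Y_k$ satisfies (3) up to a defect $e_k$, which is the error of the endpoint rule for the drift integral. The drift has a polynomial Lipschitz constant and a polynomial $L^q$ norm, so $\|e_k\|_{L^q}\le N^Ch^{3/2}$. For small $h$, these norms sum to at most $1$.

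Put $\Delta_k=X_k-Y_k$ and $Q_k=\mathcal Q(\mathbb EX_kX_k^\top)$. Nonexpansiveness gives $\|\Delta_k\|_{L^2}\le\|\Delta_0\|_{L^2}+1\lesssim p$. Monotonicity of $x\mapsto\nabla V(x)+Q_kx$ gives the pointwise bound
$$|\Delta_k|\le|\Delta_{k-1}|+|e_k|+h\,|(Q_k-Q)Y_k| .$$
The vector $(Q_k-Q)Y_k=\nabla\Psi(X_k)-\nabla\Psi(Y_k)-Q_k\Delta_k$ has $L^2$ norm at most $2\|\Delta_k\|_{L^2}/T$. It is a linear image of a log-concave vector, so by (B1) its $L^q$ norm is $\lesssim p/T$. Summing over the time $t=T\Lambda^2$ gives
$$\|\Delta_k\|_{L^q}\lesssim p\qquad\text{for all }k\le J. \tag{9}$$
This also proves the claim about fourth moments.

*Step 2: a transport inequality.* We show that $W_q(\rho,\nu)\lesssim p$ implies
$$W_2^2(\rho,\nu)\le9T\,\mathrm{KL}(\rho\|\nu)+e^{-\Lambda^2/4}. \tag{10}$$
Let $\rho_\perp$ and $\nu_\perp$ be the images under $I-\Pi$. By Markov's inequality, a set of $\rho_\perp$-measure at least $2e^{-q}$ has a neighborhood of radius $eW_q(\rho,\nu)$ with $\nu_\perp$-measure at least $e^{-q}$. By (B2), Lemma 7 applies with $\delta=2e^{-q}$ and $1\le r\lesssim p$. Since $s^2\le r\omega(s)$ for $s\le r$, the transport bound in (B2) and the Cauchy–Schwarz inequality give
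$$W_2^2(\rho_\perp,\nu_\perp)\le\Lambda^Cp\,\mathrm{KL}(\rho\|\nu)+N^Ce^{-q/2}.$$

Next observe $y=(I-\Pi)(x+\sqrt{2T}\xi)$, and let $\rho_y$ and $\nu_y$ be the conditional laws of $x$. Since $Q\succeq\Pi/(2T)$, each $\nu_y$ is $1/(2T)$-strongly log-concave. By (B4),
$$W_2^2(\rho_y,\nu_y)\le4T\,\mathrm{KL}(\rho_y\|\nu_y),\qquad W_2(\nu_y,\nu_{y'})\le|y-y'| .$$
Average the first inequality using the chain rule for relative entropy. Apply the second to a coupling of the observations that uses the same noise. The triangle inequality gives
$$W_2(\rho,\nu)\le2\sqrt{T\,\mathrm{KL}(\rho\|\nu)}+W_2(\rho_\perp,\nu_\perp).$$
Condition (1) gives $T\ge\ell p$, so (10) follows for large $C_1$.

*Step 3: contraction.* Let $\rho_k$ be the law of $X_k$, and let $\tilde\rho_k$ be the law of the right side of (3). Couple $\tilde\rho_k$ optimally with $\nu$. The proximal inequality for the convex function $\mathcal E$ gives
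$$2h[\mathcal E(\rho_k)-\mathcal E(\nu)]\le W_2^2(\tilde\rho_k,\nu)-W_2^2(\rho_k,\nu).$$
With $\beta=L+1/T$, smoothness gives $\mathcal E(\tilde\rho_{k+1})\le\mathcal E(\rho_k)+\beta hd$. Convexity of $\Psi$ in $S$, together with (7), gives
$$(\mathcal E+\mathrm{Ent})(\rho)-(\mathcal E+\mathrm{Ent})(\nu)\ge\mathrm{KL}(\rho\|\nu).$$
Combine these three inequalities with (B5). For $\mathsf d_k=W_2^2(\tilde\rho_k,\nu)$, we obtain
$$\mathsf d_{k+1}+2h\,\mathrm{KL}(\tilde\rho_{k+1}\|\nu)\le\mathsf d_k+2\beta h^2d .$$
By (9), inequality (10) applies to every $\tilde\rho_{k+1}$. Iterating gives
$$\mathsf d_{J+1}\le e^{-t/(9T)}\mathsf d_1+9T\beta hd+e^{-\Lambda^2/4}.$$
Finally, $W_2(\rho_J,\nu)\le\sqrt{\mathsf d_{J+1}}+\sqrt{2hd}$. ∎

**Proof of Lemma 5.** Give populations the norm $\|x\|^2=\frac1P\sum_j|x^j|^2$.

*Accuracy.* Run independent copies $X^j_k$ of (3) from the ideal partners of the population, with the same noises as the actual particles. Let $\hat S_k$ be their empirical second moment. These copies satisfy the empirical recursion up to the defect $h(\mathcal Q(\hat S_k)-Q_k)X_k^j$. By the fourth-moment bound and the Lipschitz property of $\mathcal Q$, this defect has expected norm at most $hN^C/\sqrt P$.

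The empirical proximal step is nonexpansive. The final discrepancy is therefore at most the initial one plus a quantity of expectation at most $tN^C/\sqrt P$. Now couple each $X_J^j$ independently with $\nu$, using Lemma 4. By Markov's inequality, large powers $P$ and $J$ make the exact solution of the empirical recursion $(\eta+N^{-a}/2)$-close to $\nu$.

*Rounds.* Draw all the noises in advance. The empirical recursion is then a single equation $\mathcal A\mathbf x+\nabla\mathcal G(\mathbf x)=g$ for the trajectory $\mathbf x=(x_1,\dots,x_J)$. Here
$$\|\mathbf x\|^2=\sum_k\theta_k\|x_k\|^2,\qquad \mathcal G(\mathbf x)=\sum_k\theta_k\,\mathcal E(x_k),\qquad (\mathcal A\mathbf x)_k=\frac{x_k-x_{k-1}}h,$$
with weights $\theta_k=(1-1/J)^k\in[\frac14,1]$. We take $x_0=0$ in $\mathcal A$ and place the initial population in $g$. Summation by parts gives
$$\langle\mathcal A\mathbf x,\mathbf x\rangle\ge\frac1{2h}\sum_k\theta_k\big(\|x_k\|^2-\|x_{k-1}\|^2\big)\ge\frac1{2t}\|\mathbf x\|^2 .$$
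Lemma 8 therefore applies with $\alpha=1/(2t)$ and $\beta=L+1/T$.

The penalty gradient needs no queries. The remaining gradients are
$$\nabla V(x)=\sigma^{-1}\,\mathbb E\big[(F(x+\sigma\xi)-F(x))\xi\big].$$
The integrand has polynomial variance uniformly in $x$, since $F$ has a polynomial Lipschitz constant. One batch of gauge evaluations thus gives all $PJ$ gradients with any inverse-polynomial error and failure probability.

The solution has polynomial norm except with inverse-polynomial probability. By Lemma 8 and induction, so do the iterates $u_j$ and the evaluation points, which are their convex combinations. Hence the bisection errors remain negligible.

After $\lceil\Lambda^2/\gamma\rceil$ iterations, the error in $x_J$ is below $N^{-a}/2$, except with probability $N^{-a}/2$. Each iteration takes $\lceil\Lambda^2\rceil$ rounds, and
$$\frac1\gamma=2\sqrt{\beta t}=2\Lambda\sqrt{3\lambda^2M^2p^2/b^2+1}\ \lesssim\ \frac{MDp}{b}. \qquad ∎$$
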